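# Deterministically Subsampled Fourier Matrices with Order-Optimal Stability on Most Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt, Applebaum, and Nowak asked whether deterministic Fourier sampling can recover signals whose sparsity is proportional to the number of samples, and how that number must depend on the signal length. This paper addresses both questions for ℓ₁ minimization. For every length $p$, sparsity $s$, and integer $K\ge2$, we construct in deterministic polynomial time a set of $O(s+s\log(p/s)/\log K)$ rows of the Fourier matrix. On all but a fraction $s^{-1/5}/100$ of the supports of size $s$, every signal is recovered from these rows, and errors are amplified by a factor $O(K)$. No linear measurement scheme, with any decoder, gives this guarantee with a smaller order of measurements. In particular, $O(s)$ deterministic samples suffice for exact recovery on most supports. The exceptional supports cannot be eliminated: for prime $p$ and $s\ge2$, a set of at most $p/2$ rows from which ℓ₁ minimization recovers every $s$-sparse signal has $\Omega(s(\log p)^{1/5})$ elements. The constants in the construction are absolute but very large.**

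## I. Introduction

A basic problem of compressive sensing (CS) is to recover a sparse vector $x\in\mathbb C^p$ from a few entries of its discrete Fourier transform [2], [3]. Write $e(y)=\exp(2\pi iy)$ and $\mathbb Z_p=\mathbb Z/p\mathbb Z$. For $T\subset\mathbb Z_p$, let $\mathcal F_T^p$ be the matrix with entries $e(tk/p)$, where $t\in T$ and $k\in\mathbb Z_p$. Given observations $y$ with $\|y-\mathcal F^p_Tx\|_2\le\nu$, the standard estimate is

$$\widehat x\in\arg\min_z\ \|z\|_1\quad\text{subject to}\quad\|y-\mathcal F_T^pz\|_2\le\nu. \tag{1}$$

Haupt, Applebaum, and Nowak [1] took $p$ prime and let $T$ consist of the first $m$ values of a polynomial mod $p$. They proved the Restricted Isometry Property (RIP), and hence recovery by (1), for sparsities of order at most $\sqrt m$, provided $m$ exceeds a fractional power of $p$. They left two questions open:

1. Can a deterministic sampling strategy recover every signal whose sparsity is proportional to $m$?
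2. What is the least number of samples that a deterministic strategy needs?

These questions concern convex or stable recovery, since Prony's method recovers any $s$-sparse vector from $2s$ consecutive samples known to infinite precision [3]. We measure stability one support at a time. Below, $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

**Definition 1** (Stability on a Support)**.** *The set $T$ is $K$-stable on $S\subset\mathbb Z_p$ if, for every $x\in\mathbb C^p$, every $\nu\ge0$, and every $y$ with $\|y-\mathcal F_T^px\|_2\le\nu$, each solution of (1) satisfies*

$$\|\widehat x-x\|_1\le K\left(\|x_{S^c}\|_1+\nu\right). \tag{2}$$

**Remark 1.** *Stability on $S$, with any $K$, implies that every signal supported on $S$ is recovered exactly from noiseless samples, whatever its amplitudes and phases. It also implies stability on every subset of $S$.*

In place of the RIP we use the following standard duality criterion, proved in the appendix for completeness.

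**Lemma 1** (Dual Certificates)**.** *Let $0<\eta\le1$. Suppose that for all unimodular numbers $(\sigma_k)_{k\in S}$ there is a function $u(k)=\sum_{t\in T}\lambda_te(tk/p)$ with $u(k)=\sigma_k$ on $S$ and $|u(k)|\le1-\eta$ off $S$. Then $T$, and every set containing $T$, is $(6/\eta)$-stable on $S$.*

This paper determines, up to absolute constants, how many samples are needed for each level of stability on most supports, and attains that number with explicit sampling sets. With this notion of recovery, sparsity proportional to $m$ is possible at every signal length. When every support must be recovered, we show that the first question has a negative answer for ℓ₁ minimization, even if a constant fraction of the samples is kept.

Section II states the results and describes the sampling sets. Section III gives two consequences for sampling receivers, and Section IV discusses earlier work. The proofs are in the appendix.

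## II. Main Results

In the first two theorems, $p$ need not be prime.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all integers $1\le s\le p$ and $K\ge2$, the set $T=T(p,s,K)\subset\mathbb Z_p$ defined below satisfies*

$$|T|\le Cs\left(1+\frac{\log(p/s)}{\log K}\right). \tag{3}$$

*This set, and every set containing it, is $CK$-stable on all but a fraction $s^{-1/5}/100$ of the $s$-element subsets of $\mathbb Z_p$. It can be computed deterministically in time polynomial in $p$ and $\log K$.*

Taking $K=2$ gives constant-factor stability from $O(s\log(2p/s))$ samples. Taking $K$ of order $(p/s)^\epsilon$, for any $\epsilon\in(0,1]$, gives exact recovery on most supports from $O(s/\epsilon)$ samples, with error amplification $O((p/s)^\epsilon)$.

By comparison, ℓ₁ minimization with a Gaussian matrix needs on the order of $s\log(p/s)$ measurements even for a typical noiseless signal [4]. The deterministic matrices therefore improve on Gaussian ones by an unbounded factor as $p/s\to\infty$, with the same decoder.

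The next result shows that (3) is optimal for every $K$, even among arbitrary matrices and decoders. Its proof adapts the packing argument of Do Ba, Indyk, Price, and Woodruff [5].

**Theorem 2.** *Let $A\in\mathbb C^{m\times p}$, let $\Delta:\mathbb C^m\to\mathbb C^p$ be any map, and let $K\ge2$. Suppose that, for at least half of the $s$-element sets $S$, the bound $\|\Delta(Ax)-x\|_1\le K\|x_{S^c}\|_1$ holds for all $x\in\mathbb C^p$. Then, for an absolute constant $c>0$,*

$$m\ge cs\left(1+\frac{\log(p/s)}{\log K}\right). \tag{4}$$

The last result concerns recovery on all supports.

**Theorem 3.** *Let $p$ be prime, let $s\ge2$, and let $T\subset\mathbb Z_p$ satisfy $|T|\le p/2$. If (1) with $\nu=0$ recovers every $s$-sparse vector uniquely, then, for an absolute constant $c>0$,*

$$|T|\ge c\,s\,(\log p)^{1/5}. \tag{5}$$

Consider $m=\lfloor p/10\rfloor$, the ratio simulated in [1]. Theorem 3 and the bound for random rows in [6] place the best uniformly recoverable sparsity between $cm/(\log p\log\log p)$ and $Cm/(\log p)^{1/5}$. Gaussian matrices of the same size reach $cm$ [3]. We do not know the correct power of $\log p$.

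We now define the sampling sets. Put $d=100$. Fix a sufficiently large integer $Q\ge2^{10}$, and then a sufficiently large integer $L$. Both are absolute constants. Let

$$R=Ls^{1/d}.$$

If $R^d>p$, take $T=\mathbb Z_p$. Otherwise proceed as follows.

*Embedding.* Let $b=\lceil p^{1/d}\rceil$ and $a=(1,b,\dots,b^{d-1})$. Map $\mathbb Z_p$ into $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ by $\theta(k)=ka/p$. On a torus, $|\cdot|$ denotes Euclidean distance to the origin.

*Levels.* Define $J\ge1$ by $Q\le R^{0.4\cdot2^{1-J}}<Q^2$. Put $\xi_j=R^{0.4\cdot2^{j-J}}$ for $1\le j\le J$, and $\xi_{J+1}=R^{4/3}$. Let $q_j$ be the least prime not smaller than $\xi_j$, and let $q_0=1$. For $0\le j\le J+1$, set

$$R_j=Rq_j^{0.9},\qquad D_j=\max(q_j,Q)^{0.05}.$$

*Polynomial cosets.* Let $\gamma(u)=(u,u^2,\dots,u^d)$. Define $\Omega_j$ to be the set of $n\in\mathbb Z^d$ such that $|n|\le D_jR_j$ and

$$n\equiv\gamma(u_1)+\gamma(u_2)+\gamma(u_3)+\gamma(u_4)\pmod{q_j} \tag{6}$$

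for some integers $u_1,\dots,u_4$. Put $\Omega=\bigcup_j\Omega_j$ and $T_0=\{n\cdot a\bmod p:n\in\Omega\}$.

*Shifts.* Let $\tau=1/\max(256,\lceil\sqrt K\rceil)$, and let $r$ be the least integer with $\tau^{-r}\ge(p/s)^4$. Put

$$B=\{k\ne0:|\theta(k)|\le\tau/R\}.$$

Choose $z_1,\dots,z_r\in\mathbb Z_p$ in turn. Take $z_i$ to be the least residue minimizing $\sum_{k\in B}\tau^{-n_i(k)}$, where $n_i(k)$ counts the $l\le i$ for which $z_lk/p$ is at distance less than $\tau$ from $\mathbb Z$. Finally, let

$$T=T_0+\{0,z_1,\dots,z_r\}. \tag{7}$$

The idea is that most points of a typical support are well separated in $\mathbb T^d$, so that the dense core $\Omega_0$ can interpolate on them. The few remaining points are treated at finer scales by the thin sets $\Omega_j$. The polynomial structure in (6) keeps the resulting aliases too weak to disturb the coarser peaks. The shifts control the stability factor.

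## III. Applications

Consider a receiver observing a complex periodic signal whose Fourier coefficients are $x_0,\dots,x_{p-1}$. Row $t$ of the Fourier matrix corresponds to a sample taken a fraction $t/p$ of the way through a period. All the samples in Theorem 1 are thus point samples from a single period.

The sparsity need not be known when the sampling times are designed. Fix $p$ and $K$, and order the rows by listing $T(p,1,K),T(p,2,K),T(p,4,K),\dots$, followed by all remaining rows. Given $s$, let $s'$ be the least power of two with $s'\ge s$. Summing (3) shows that a prefix of length $O(s+s\log(p/s)/\log K)$ contains $T(p,s',K)$, or all rows if $s'>p$. A random $s$-element subset of a random $s'$-element set is uniformly distributed. By Remark 1, this one ordering therefore gives the guarantee of Theorem 1 for every $s$.

The parameter $K$ trades the number of samples against converter resolution. Suppose that $\|x\|_1\le1$ and that $x$ is supported on a nonexceptional set. Rounding the real and imaginary parts of the $m$ samples to $\beta$ binary places allows $\nu=2^{-\beta}\sqrt m$. The reconstruction error is then at most $CK2^{-\beta}\sqrt m$. So about $\log_2K$ additional bits per sample reduce the sample count from order $s\log(2p/s)$ to the order in (3).

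These are statements about orders of growth. The dimension $d=100$ was chosen to keep the proof short, and the resulting constants are far too large for practical use.

## IV. Comparison with Other Works

For explicit matrices with the RIP, the square-root barrier met in [1] was first passed by Bourgain, Dilworth, Ford, Konyagin, and Kutzarova [7]. Kümmerle and Mixon [8] have since reached sparsity $m^{2/3-o(1)}$. These results cover every support. Theorem 1 allows exceptional supports and does not assert the RIP.

Among guarantees for typical signals, $O(s\log p)$ random Fourier rows recover any fixed signal with high probability [2], [9]. Deterministic incoherent matrices have been analyzed under random signal models in [10], [11], also with logarithmic factors.

The closest results are due to Chen, Zhang, Ji, Dong, and Liu. At a fixed sampling ratio, they prove that $O(s\log(2p/s))$ random rows recover all signals on a random support [12]. They also construct an ordering of the Fourier rows that attains the Gaussian phase transition at each fixed ratio, for random supports and phases [13]. Theorem 1 is deterministic, allows arbitrary phases, holds for all $s$ and $p$, and goes below the Gaussian order when $K$ and $p/s$ are large.

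Sparse Fourier algorithms attain $O(s)$ samples on random supports for suitably factorizable signal sizes and certain ranges of $s$, using special-purpose decoders [14], [15]. Our analysis borrows their idea of peeling, although here it occurs only in the proof. Aliasing modulo several primes was used by Iwen [16]. Interpolating both values and gradients follows Candès and Fernandez-Granda [17]. The use of exponential sums to make polynomial samples incoherent comes from [1], and the shifts are chosen by the method of conditional expectations.

Theorem 3 is of interest when $p/s$ is small, where the general bound $m\ge cs\log(p/s)$ of [18] is weak. Its proof uses Szemerédi's cube argument [19]. Cubes are a classical obstruction in the theory of thin sets [20], and a related example of Bourgain for the Walsh system appears in [21].

## V. Appendix

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. In Lemmas 4–6 and their proofs, they do not depend on $Q$ or $L$.

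### A. Helpful Lemmata

*Proof of Lemma 1.* Let $h=\widehat x-x$, so that $\|\mathcal F_T^ph\|_2\le2\nu$. Choose $\sigma_k$ with $\sigma_kh_k=|h_k|$ on $S$. Since $|u|\le1$, Parseval's identity gives $\|\lambda\|_2\le1$, and so $|\sum_ku(k)h_k|\le2\nu$. Hence

$$\|h_S\|_1\le(1-\eta)\|h_{S^c}\|_1+2\nu.$$

Minimality of $\widehat x$ gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1$. Thus $\eta\|h_{S^c}\|_1\le2(\|x_{S^c}\|_1+\nu)$, and the claim follows from $\|h\|_1\le2\|h_{S^c}\|_1+2\nu$. The hypothesis is preserved when $T$ is enlarged. ∎

We use two published results without proof.

**Lemma 2** (Weil [22, Theorem 5.38])**.** *If $q>d$ is prime and $f$ is a nonconstant polynomial over $\mathbb Z_q$ of degree at most $d$, then $|\sum_{u\in\mathbb Z_q}e(f(u)/q)|\le(d-1)\sqrt q$.*

**Lemma 3** ([18]; [3, Theorem 10.11])**.** *If ℓ₁ minimization recovers every $2s$-sparse real vector from a real $m\times p$ matrix, then $m\ge s\log(p/4s)/\log9$.*

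The next lemma says that the embedding is evenly spread.

**Lemma 4.** *For $k\ne0$ we have $|\theta(k)|\ge1/(2b)$. For every $t>0$,*

$$\#\{k\ne0:|\theta(k)|\le t\}\le Cpt^d. \tag{8}$$

*Proof.* Suppose that each of $k/p,bk/p,\dots,b^{d-1}k/p$ is at distance less than $1/(2b)$ from $\mathbb Z$. Then each multiplication by $b$ multiplies this distance by exactly $b$. So $b^dk/p$ is at distance at least $b^d/p\ge1$ from $\mathbb Z$, which is absurd.

Since $\theta$ is a homomorphism, its values are $p^{-1/d}/4$-separated. The set in (8) is therefore empty for $t<p^{-1/d}/4$, and a volume comparison covers larger $t$. ∎

### B. Proof of Theorem 1

If $R^d>p$, then $|T|=p\le L^ds$ and Lemma 1 applies with $\eta=1$. Assume from now on that $R^d\le p$.

By Bertrand's postulate, $\xi_j\le q_j\le2\xi_j\le\xi_j^{1.1}$. The primes $q_j$ are therefore distinct, and

$$\begin{gathered}
Q^j\le q_j\le2R^{4/3}\quad(1\le j\le J+1),\qquad q_1\le2Q^2,\\
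q_{j+1}\le2q_j^2\quad(1\le j<J),\qquad q_1\cdots q_J\le R^{0.88}.
\end{gathered} \tag{9}$$

**1) The number of samples.** For $j\ge1$, condition (6) allows at most $q_j^4$ residue classes. Since $q_j^{0.05}\le R$,

$$|\Omega_j|\le q_j^4\,(2Rq_j^{-0.05}+1)^d\le(3R)^d/q_j.$$

Also $|\Omega_0|\le(3D_0R)^d$, so $|T_0|=O(s)$. Since $r\le1+8\log(p/s)/\log K$, the bound (3) follows. Direct enumeration carries out the construction in polynomial time.

**2) Assigning levels to a support.** Let $V_j=q_j^{-1}\mathbb Z^d/\mathbb Z^d\subset\mathbb T^d$. Given $S\subset\mathbb Z_p$, call $k\in S$ *$j$-isolated* if $|\theta(k')-\theta(k)|>4/R_j$ for all other $k'\in S$. Starting from $P_0=S$, make the following definitions for $j=0,\dots,J+1$.

- $X_j$ is the set of $j$-isolated elements of $P_j$.
- An element $k\in X_j$ is *crowded* if, for at least ten nonzero $v\in V_j$, some $k'\in X_j$ satisfies $|\theta(k')-\theta(k)-v|\le2/R_j$.
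- $U_j$ is the set of uncrowded elements of $X_j$, and $P_{j+1}=P_j\setminus U_j$.

Call $S$ *resolvable* if $S=U_0\cup\dots\cup U_{J+1}$.

**Lemma 5.** *If $L$ is sufficiently large in terms of $Q$, then all but a fraction $s^{-1/5}/100$ of the $s$-element sets are contained in a resolvable set.*

*Proof.* Put $\varepsilon=s/R^d=L^{-d}$. Let $S$ contain each element of $\mathbb Z_p$ independently with probability $\rho=4s/p$. By translation invariance, $f_j=\Pr(k\in P_j)/\rho$ does not depend on $k$. By (8),

$$\Pr(k\in S\text{ and }k\text{ is not }j\text{-isolated})\le\rho\cdot C\varepsilon q_j^{-90}. \tag{10}$$

For $j\ge1$, let $Z_j$ be the set of $h\in\mathbb Z_p$ for which $\theta(h)$ is within $2/R_j$ of a point of $V_j$. That point is unique, since $4/R_j<1/q_j$. For such $h$ we have $|\theta(q_jh)|\le2q_j/R_j$. Multiplication by $q_j$ is at most $q_j$-to-one on $\mathbb Z_p$. So (8) and $R^d\le p$ give

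$$\rho|Z_j|\le\rho q_j\left(1+CpR^{-d}q_j^{10}\right)\le C\varepsilon q_j^{11}. \tag{11}$$

We next establish the independence needed to bound crowding. Put $W_0=\{0\}$ and $W_j=V_0+\dots+V_{j-1}$. The event $k\in X_j$ depends only on the membership in $S$ of those $k'$ for which $\theta(k')$ is within

$$\frac4R+\sum_{i<j}\frac2{R_i}\le\frac8R$$

of $\theta(k)+W_j$. This follows by induction. Indeed, $k\in X_j$ means that $k$ is a $j$-isolated element of $S$ lying in no $U_i$ with $i<j$. Membership in $U_i$ is determined by the events $k'\in X_i$ with $\theta(k')$ within $2/R_i$ of $\theta(k)+V_i$.

Fix $k$ and $1\le j\le J$. For nonzero $v\in V_j$, let $E_v$ be the event that some $k'\in X_j$ has $|\theta(k')-\theta(k)-v|\le2/R_j$. Let $E_0$ be the event $k\in X_j$. Each $E_v$ depends only on the $10/R$-neighborhood of $\theta(k)+v+W_j$.

The cosets $v+W_j$ are distinct because the primes are distinct. They are separated by at least $(q_1\cdots q_j)^{-1}\ge R^{-0.88}>20/R$. The events $E_v$ are therefore mutually independent. Moreover, $\sum_{v\ne0}\Pr(E_v)\le\rho f_j|Z_j|$. By (11),

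$$\Pr(k\text{ is crowded at level }j)\le\rho f_j\left(C\varepsilon f_jq_j^{11}\right)^{10}. \tag{12}$$

We claim that $f_j\le q_j^{-40}$ for $1\le j\le J$. There is no crowding at level 0, so $f_1\le C\varepsilon\le(2Q^2)^{-40}$ for large $L$. If the claim holds at $j$, then (12) is at most $\rho C\varepsilon q_j^{-300}$. Combining this with (10) gives, for $j<J$,

$$f_{j+1}\le C\varepsilon q_j^{-90}\le(2q_j^2)^{-40}\le q_{j+1}^{-40}.$$

This proves the claim.

The expected number of elements crowded at level $J$ is thus at most $C\varepsilon sq_J^{-300}\le C\varepsilon sR^{-120}$. By (10), the expected number of elements that are not $(J+1)$-isolated is also at most $C\varepsilon sR^{-120}$.

It remains to bound crowding at level $J+1$. Let $Y$ be the set of elements of $S$ that are not $J$-isolated. If no element is crowded at level $J$, then $X_{J+1}\subset Y$. Define the events $E_v$ at level $J+1$ with $Y$ in place of $X_{J+1}$. Each depends only on the ball of radius $6/R_J$ about $\theta(k)+v$. These balls are disjoint for large $L$, since

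$$1/q_{J+1}\ge R^{-4/3}/2>12R^{-1.36}\ge12/R_J.$$

By (10) and (11), the expected number of $k\in Y$ for which ten of the events with $v\ne0$ occur is at most

$$4s\left(C\varepsilon q_J^{-90}q_{J+1}^{11}\right)^{10}\le C\varepsilon sR^{-210}.$$

Consequently $S$ fails to be resolvable with probability at most $C\varepsilon sR^{-120}\le C\varepsilon s^{-1/5}$.

By Chebyshev's inequality, $\Pr(|S|\ge s)\ge1/2$. Conditionally on this event, a random $s$-element subset of $S$ is uniformly distributed. The fraction of $s$-element sets contained in no resolvable set is therefore at most $2C\varepsilon s^{-1/5}$. For large $L$ this is at most $s^{-1/5}/100$. ∎

**3) Interpolation on a resolvable set.** Let $S$ be resolvable. For $k\in U_j$, put $R(k)=R_j$, and let $\mathcal B_k$ be the open ball of radius $1/R(k)$ about $\theta(k)$. Isolation makes these balls disjoint.

**Lemma 6.** *Let $Q$ be sufficiently large. For all unimodular $(\sigma_k)_{k\in S}$ there is a trigonometric polynomial $g$ on $\mathbb T^d$, with frequencies in $\Omega$, such that $|g|\le1/2$ outside $\bigcup_k\mathcal B_k$ and*

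$$|g(\omega)|\le1-\tfrac12|y|^2,\qquad|g(\omega)-\sigma_k|\le3|y|^2 \tag{13}$$

*whenever $\omega=\theta(k)+y/R(k)$ with $k\in S$ and $|y|<1$.*

*Proof.* Let $\phi(y)=\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$, and $\phi(y)=0$ otherwise. This function is smooth and nonnegative, with $\phi(0)=1$ and $\nabla\phi(0)=0$. On the unit ball,

$$1-2|y|^2\le\phi(y)\le1-|y|^2. \tag{14}$$

We work with functions $\varphi(y)=(\alpha+\beta\cdot y)\phi(y)$, where $\alpha\in\mathbb C$ and $\beta\in\mathbb C^d$. Put $\|\varphi\|=\max(|\alpha|,|\beta|)$.

Fix a smooth $\chi$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Define $\varphi_j$ by $\widehat{\varphi_j}=\widehat\varphi\,\chi(\cdot/D_j)$. Since $\widehat\varphi$ is a Schwartz function, each Schwartz seminorm of $\widehat\varphi-\widehat{\varphi_j}$ is $O(D_j^{-40}\|\varphi\|)$. Hence, for $i=0,1,2$,

$$|\nabla^i\varphi_j(y)|+D_j^{40}\,|\nabla^i(\varphi_j-\varphi)(y)|\le C\|\varphi\|(1+|y|)^{-d-1}. \tag{15}$$

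For $v\in V_j$, put

$$c_j(v)=\Big(q_j^{-1}\sum_{u\bmod q_j}e(v\cdot\gamma(u))\Big)^4.$$

Then $c_j(0)=1$. For $v\ne0$, Lemma 2 gives $|c_j(v)|\le Cq_j^{-2}=CD_j^{-40}$. Define

$$\Lambda_j\varphi(\omega)=\sum_{v\in V_j}c_j(v)\sum_{z\in\mathbb Z^d}\varphi_j\big(R_j(\omega-v+z)\big).$$

The Fourier coefficient of this function at $n\in\mathbb Z^d$ is

$$R_j^{-d}\,\widehat{\varphi_j}(n/R_j)\sum_{v\in V_j}c_j(v)e(-n\cdot v).$$

The factor $\widehat{\varphi_j}(n/R_j)$ vanishes unless $|n|\le D_jR_j$. By orthogonality, the last sum vanishes unless (6) holds. So the frequencies of $\Lambda_j\varphi$ lie in $\Omega_j$.

Regard $\varphi(R_j\omega)$ as a bump on the torus, and let $N_j\varphi(\omega)=\Lambda_j\varphi(\omega)-\varphi(R_j\omega)$. By (15) and the bound on $c_j$,

$$|\nabla^iN_j\varphi(\omega)|\le C\|\varphi\|D_j^{-40}R_j^i\sum_{v\in V_j}(1+R_j|\omega-v|)^{-d-1}. \tag{16}$$

A ball of radius $1/R_j$ contains $\theta(k)+v$ for at most ten pairs $(k,v)\in U_j\times V_j$. Indeed, isolation forces different such pairs to have different $v$. If there were eleven, each of the elements $k$ involved would be crowded. Comparing a sum with an integral now gives

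$$\sum_{k\in U_j}\sum_{v\in V_j}(1+R_j|\omega-\theta(k)-v|)^{-d-1}\le C. \tag{17}$$

Choose a function $\varphi^{(k)}=(\alpha_k+\beta_k\cdot y)\phi$ for each $k\in S$, and set

$$g(\omega)=\sum_j\sum_{k\in U_j}\Lambda_j\varphi^{(k)}(\omega-\theta(k))=\sum_{k\in S}\varphi^{(k)}\big(R(k)(\omega-\theta(k))\big)+N(\omega).$$

By (9),

$$\sum_jD_j^{-40}(R_j/R)^2=Q^{-2}+\sum_{j\ge1}q_j^{-0.2}\le CQ^{-0.2}.$$

So (16) and (17) yield

$$\|\nabla^iN\|_\infty\le\kappa R^i\max_k\|\varphi^{(k)}\|\quad(i=0,1,2),\qquad\kappa=CQ^{-0.2}. \tag{18}$$

We impose $g(\theta(k))=\sigma_k$ and $\nabla g(\theta(k))=0$ for $k\in S$. Since the balls $\mathcal B_k$ are disjoint, these conditions read

$$\alpha_k+N(\theta(k))=\sigma_k,\qquad\beta_k+R(k)^{-1}\nabla N(\theta(k))=0.$$

By (18), this linear system differs from the identity by an operator of norm at most $\kappa$, in the norm $\max_k\|\varphi^{(k)}\|$. For $\kappa\le1/2$ it has a solution of norm at most 2. This solution satisfies $|\alpha_k-\sigma_k|\le2\kappa$ and $|\beta_k|\le2\kappa$.

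Outside the balls, $|g|=|N|\le2\kappa\le1/2$ for large $Q$. Inside $\mathcal B_k$, write

$$g(\theta(k)+y/R(k))=\sigma_k\phi(y)+w(y).$$

Then $w(0)=0$ and $\nabla w(0)=0$. By (18) and the bounds on $\alpha_k-\sigma_k$ and $\beta_k$, we have $|\nabla^2w|\le C\kappa$. For large $Q$, Taylor's theorem gives $|w(y)|\le|y|^2/2$. Together with (14), this proves (13). ∎

**4) The shifts.** By (8), $|B|\le p/s$ for large $L$. If $k\in B$ has additive order $o$, then $\theta(k)\ne0$ and $o\,\theta(k)=0$. Thus $1/o\le|\theta(k)|\le\tau$.

For uniformly random $z\in\mathbb Z_p$, the point $zk/p$ is uniform on the multiples of $1/o$ mod 1. Its distance from $\mathbb Z$ is less than $\tau$ with probability at most $2\tau+1/o\le3\tau$. A random choice of the next shift would therefore multiply $\sum_{k\in B}\tau^{-n_i(k)}$ by at most 4 in expectation. The minimizing choice does at least as well. So, for $k\in B$,

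$$\tau^{-n_r(k)}\le4^rp/s\le\tau^{-r/2},$$

and hence $n_r(k)\le r/2$.

Let $\mathbb E_z$ denote the average that gives weight $1/2$ to $z=0$ and weight $1/(2r)$ to each $z_i$. For $k\in B$,

$$|\mathbb E_z\,e(zk/p)|\le\frac1r\sum_{i=1}^r|\cos(\pi z_ik/p)|\le\frac{1+\cos\pi\tau}2\le1-\tau^2. \tag{19}$$

Let $S$ be resolvable and let $(\sigma_k)_{k\in S}$ be unimodular. Let $g_z$ be given by Lemma 6 for the phases $\sigma_ke(-zk/p)$, and put

$$u(k)=\mathbb E_z\left[e(zk/p)\,g_z(\theta(k))\right].$$

Since $e(n\cdot\theta(k))=e((n\cdot a)k/p)$, the frequencies of $u$ lie in $T$. Also $u(k)=\sigma_k$ on $S$.

Now let $k\notin S$. If $\theta(k)$ lies in none of the balls, then $|u(k)|\le1/2$. Otherwise $\theta(k)=\theta(k')+y/R(k')$ with $k'\in S$ and $|y|<1$, and (13) gives

$$|u(k)|\le1-|y|^2/2. \tag{20}$$

If $|y|>\tau$, this is at most $1-\tau^2/2$. If $|y|\le\tau$, then $k-k'\in B$, and (13) and (19) give

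$$|u(k)|\le|\mathbb E_z\,e(z(k-k')/p)|+3|y|^2\le1-\tau^2+3|y|^2. \tag{21}$$

Averaging (20) and (21) with weights $6/7$ and $1/7$ gives $|u(k)|\le1-\tau^2/7$.

Lemma 1 therefore applies with $\eta=\tau^2/7\ge c/K$ on every resolvable set. Lemma 5 and Remark 1 complete the proof. ∎

### C. Proof of Theorem 2

Call $S$ good if it satisfies the hypothesis. The matrix $A$ is injective on vectors supported on a good set, so $m\ge s$. We may therefore assume that $p/s$ exceeds a large constant.

A fixed $s$-element set shares at least $s/2$ elements with at most a fraction $2^s(s/p)^{s/2}$ of all $s$-element sets. Greedy selection thus gives $M\ge\frac12(p/4s)^{s/2}$ good sets whose indicator vectors $1_S$ are more than $s$ apart in ℓ₁.

Let $\mathcal B$ be the unit ℓ₁ ball of $\mathbb C^p$, and put $t=s/(4K)$. For a selected set $S$ and $x\in1_S+t\mathcal B$,

$$\|\Delta(Ax)-1_S\|_1\le(K+1)t<s/2.$$

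Hence the $M$ sets $A(1_S+t\mathcal B)$ are disjoint. They all lie in $(s+t)A\mathcal B$, and the range of $A$ has real dimension at most $2m$. Comparing volumes gives $M\le(1+4K)^{2m}$. So $m\ge cs\log(p/s)/\log K$, which together with $m\ge s$ proves (4). ∎

### D. Proof of Theorem 3

Put $m=|T|$. Since $m\ge s$, we may assume that $p$ is large. If $m\le p^{0.9}$, apply Lemma 3 to the $2m$ real and imaginary parts of the rows, with $\lfloor s/2\rfloor$ in place of $s$. This gives $m\ge cs\log p$.

Assume now that $m>p^{0.9}$. We construct a concentrated vector in the kernel of $\mathcal F_T^p$.

Let $\ell=\max(1,\lfloor p/4m\rfloor)$. Then $2m\le p/\ell\le8m$ and $(2\ell-1)m\le p/2$. So the set $H_0$ of those $t$ for which $t+\{0,\dots,2\ell-2\}$ avoids $T$ has density at least $1/2$. Let $r$ be the largest integer with $2^r\le\frac16\log_2p$, and let $M=\lceil\log p\rceil^4$.

We choose $z_1,\dots,z_r\in\mathbb Z_p$ in turn with the following two properties.

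(a) The set $H_i=H_{i-1}\cap(H_{i-1}-z_i)$ has density at least $2\cdot4^{-2^i}$.

(b) No sum $n_1z_1+\dots+n_iz_i$, with integers $|n_l|\le M$ not all zero, is congruent mod $p$ to an integer in $[-\sqrt p,\sqrt p]$.

To see that this is possible, let $\delta\ge2p^{-1/3}$ be the density of $H_{i-1}$. Then

$$\sum_z|H_{i-1}\cap(H_{i-1}-z)|=\delta^2p^2.$$

Since $p$ is prime, (b) excludes at most $(2M+1)^r(2\sqrt p+1)\le p^{2/3}$ values of $z_i$. These contribute at most $p^{5/3}\delta\le\delta^2p^2/2$ to the sum. Some permitted value therefore leaves density at least $\delta^2/2$, which gives (a).

Take $t_0\in H_r$, and define

$$\Psi(k)=\Big(\frac1\ell\sum_{j=0}^{\ell-1}e(-jk/p)\Big)^2,\qquad h_k=e(-t_0k/p)\,\Psi(k)\prod_{i=1}^r\frac{1+e(-z_ik/p)}2.$$

This is a combination of characters $e(-tk/p)$ with $t\notin T$, so $\mathcal F_T^ph=0$. Its modulus is $|\Psi(k)|G(k)$, where $G(k)=\prod_i|\cos(\pi z_ik/p)|$.

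For $1/2<\lambda\le1$, put $\mu_\lambda=\int_0^1|\cos\pi y|^\lambda\,dy\ge2/\pi$. We claim that, uniformly over sets $I$ of $m$ consecutive integers,

$$\frac1m\sum_{k\in I}G(k)^\lambda=(1+o(1))\,\mu_\lambda^r. \tag{22}$$

Replace each factor $|\cos\pi y|^\lambda$ by its Fejér mean of degree $M$. This mean takes values in $[0,1]$, has integral $\mu_\lambda$, and is within $CM^{-1/2}$ of the factor by Hölder continuity. The product changes by at most $CrM^{-1/2}$.

On expanding the new product, the constant term is $\mu_\lambda^r$. There are $p^{o(1)}$ other terms, with coefficients of modulus at most 1. By (b), each has average over $I$ of modulus at most $\sqrt p/m\le p^{-0.4}$. Since $\mu_\lambda^r\ge2^{-r}\ge c/\log p$, both errors are $o(\mu_\lambda^r)$. This proves (22).

We have $|\Psi(k)|\ge4/\pi^2$ for $0\le k<m$, and $|\Psi(k)|\le\min(1,(4m/k)^2)$ for $|k|\le p/2$. Summing (22) over intervals of length $m$ gives

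$$\|h\|_1\ge cm\mu_1^r,\qquad\sum_k|h_k|^\lambda\le C_\lambda m\mu_\lambda^r, \tag{23}$$

where $C_\lambda$ depends only on $\lambda$.

Let $S$ index the $s$ largest entries of $h$. The vectors $h_S$ and $-h_{S^c}$ have the same samples, so recovery of $h_S$ forces $\|h_S\|_1\le\|h_{S^c}\|_1$. Every entry off $S$ has modulus at most $\|h\|_1/s$. Therefore

$$\tfrac12\|h\|_1\le\|h_{S^c}\|_1\le(\|h\|_1/s)^{1-\lambda}\sum_k|h_k|^\lambda.$$

Together with (23), this yields

$$s\le C'_\lambda\,m\,\zeta_\lambda^r,\qquad\zeta_\lambda=(\mu_\lambda/\mu_1^\lambda)^{1/(1-\lambda)}.$$

As $\lambda\uparrow1$,

$$\log\zeta_\lambda\to\log\frac2\pi-\int_0^{\pi/2}\cos y\,\log\cos y\,dy=1-\log\pi.$$

Since $\log\pi-1>0.144>\frac15\log2$, we can fix $\lambda\in(1/2,1)$ with $\zeta_\lambda\le2^{-1/5}$. As $2^r\ge c\log p$, we conclude that $s\le Cm(\log p)^{-1/5}$. ∎
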